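# Active Ranking of Experts when No Ranking Fits All the Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to order $n$ experts from noisy, actively chosen evaluations on $d$ tasks, with no structural assumption on the matrix of mean performances. The loss of a ranking is the distance from this matrix to the nearest matrix that agrees with the ranking on every task. For each fixed $\gamma>0$, we give a polynomial-time algorithm whose loss is at most $1+\gamma$ times the best possible, plus $\epsilon$. It makes $\tilde O(n/\epsilon^2)$ queries, whatever $d$. This budget is optimal up to logarithmic factors, even when a perfect ranking exists, and reaching $\gamma=0$ is NP-hard. The main step shows that a certain local search over rankings has no bad local optimum. It also yields polynomial-time approximation schemes for least squares over permuted isotonic matrices and for feedback arc set in bipartite tournaments.

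## 1 Introduction

Suppose that $n$ experts, such as crowd workers, players or learning systems, can be evaluated on $d$ tasks. Expert $i$ has an unknown mean performance $M_{ij}$ on task $j$. A learner picks expert-task pairs one after the other, observes noisy performances, and finally returns a ranking.

Saad, Verzelen and Carpentier [20] analysed this problem when $M$ is *monotone*, meaning that some permutation $\pi$ satisfies
$$M_{\pi(1)j}\ge M_{\pi(2)j}\ge\dots\ge M_{\pi(n)j}\qquad\text{for every task } j. \tag{1}$$
They showed that the difficulty is then governed by the Euclidean distances between experts, and that ranking by average performance (the Borda score) can waste a factor $d$ in queries. The same assumption underlies the batch theory [8, 17].

Assumption (1) fails as soon as two experts have different specialities. Relaxing it is left open in [20], and the objection is raised again in the survey [4]. For a general matrix, the natural target is the ranking that makes $M$ closest to satisfying (1). This is the least-squares problem of [8], an optimisation over $n!$ permutations, here posed on a matrix that is only seen through noise. We ask whether an efficient learner can compete with this ranking, and how many extra queries this costs.

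We answer both questions. Section 4 gives a routine that estimates many distances at once, and deduces a simple algorithm that is optimal within a factor $2$. Section 5 contains the main result: any factor $1+\gamma$ is attained in polynomial time with $\tilde O(n/\epsilon^2)$ queries. Section 6 shows that order $n/\epsilon^2$ queries are needed already under (1), and that the factor $1$ is computationally out of reach. In the worst case, dropping monotonicity therefore costs only logarithmic factors in queries. All proofs are in the appendix.

## 2 Problem formulation and notation

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. We make a single assumption.

**Assumption 1.** $M\in[0,1]^{n\times d}$, and a query $(i,j)$ returns $M_{ij}$ plus an independent centred $1$-sub-Gaussian noise, whose law depends only on $(i,j)$.

We use the normalised norm $\|x\|^2=\frac1d\sum_jx_j^2$ on $\mathbb R^d$, with the associated inner product, and write $M_i$ for row $i$. A *chain* is a map $h:[n]\to[0,1]^d$ with $h(1)\ge\dots\ge h(n)$ coordinatewise. The loss of a ranking $\pi$ is
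$$R(\pi)=\min_{h\text{ chain}}\Big(\frac1n\sum_{u=1}^n\|M_{\pi(u)}-h(u)\|^2\Big)^{1/2},\qquad R^*=\min_\pi R(\pi).$$
The minimising chain is the *fit* of $\pi$. It is obtained by isotonic regression in each column. The number $R^*$ is the normalised Frobenius distance from $M$ to the set of monotone matrices.

Given $\gamma\in(0,1]$ and $\epsilon,\delta\in(0,1/2)$, the learner must return $\hat\pi$ such that
$$\mathbb P\big(R(\hat\pi)\le(1+\gamma)R^*+\epsilon\big)\ge1-\delta. \tag{2}$$

This loss extends the usual one, up to a factor $2$. Let $S$ be the chain obtained by sorting each column of $M$ separately, and put
$$\bar R(\pi)=\Big(\frac1n\sum_u\|M_{\pi(u)}-S(u)\|^2\Big)^{1/2}.$$
For monotone $M$, the quantity $nd\,\bar R(\pi)^2$ is the ranking loss of [4, 17]. For every $M$,
$$R(\pi)\le\bar R(\pi)\le2R(\pi). \tag{3}$$
The first inequality holds because $S$ is a chain. For the second, the rearrangement inequality shows that the fit of $\pi$ is at least as close to $S$ as to $(M_{\pi(u)})_u$.

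**Notation.** The letter $c$ denotes numerical constants, which may change from line to line, and $C_\gamma$ denotes constants that depend only on $\gamma$. Intervals are intervals of $[n]$. Two of them are *separated* if their union is not an interval. The increments of a chain $h$ have the same sign, so
$$\|h(u)-h(w)\|^2\ge\|h(u)-h(v)\|^2+\|h(v)-h(w)\|^2\qquad(u\le v\le w). \tag{4}$$

## 3 Related work

**On active ranking.** The algorithms of [20] sort with a pairwise comparison routine, and both that routine and the transitivity of its answers rely on (1). Borda scores need no assumption [14], but they can be far from optimal even when known exactly. Take $n=2$, and let $M_1-M_2$ equal $1$ on a fraction $p<1/2$ of the tasks and $-2p$ on the others. The Borda ranking has loss $\sqrt p/2$, whereas $R^*\le p$. Other work weakens transitivity when only a winner is sought [19], or compares aggregation rules for conflicting tasks experimentally [16].

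**On batch ranking.** Least squares over permuted monotone matrices was analysed statistically in [8], without an efficient algorithm to compute it. The polynomial-time estimator of [17] attains the minimax rate, under (1).

**Link to feedback arc sets.** For tournaments, Kenyon-Mathieu and Schudy [15] gave a polynomial-time approximation scheme (PTAS), and Ailon [1] gave a query-efficient counterpart. There, any two items are compared directly. The binary version of our problem is instead feedback arc set in a *bipartite* tournament between experts and tasks. It is NP-hard [13], and the best ratio we know of is $4$, due to van Zuylen [22]. From [15] we take the idea that long displacements can be treated greedily and short ones by exhaustive search. The new difficulty is that experts and tasks induce two unrelated notions of length along the ranking.

**Link to local search.** We compare a local optimum with a global one through a partition used only in the analysis. This follows the local-search schemes for $k$-means [5, 9], and the partition uses random shifts in the spirit of Baker [2]. In our problem, centres cannot be swapped freely, since they must remain a chain. We exchange level sets instead.

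## 4 Estimating distances and ranking in one round

Call $\phi:[0,1]^n\to[0,1]$ *admissible* if it is $2$-Lipschitz for the sup norm. Put $\|\phi\|_M^2=\frac1d\sum_j\phi(M_{\cdot j})^2$, where $M_{\cdot j}$ is column $j$. For instance, $\phi(v)=|v_i-v_k|$ gives $\|M_i-M_k\|$.

As in [20], we read many tasks coarsely and few tasks precisely. We combine the readings by multilevel Monte Carlo [12]. A *reading* of task $j$ at level $\ell\ge1$ queries every expert $\lceil c_1 4^\ell\log(n/\epsilon)\rceil$ times on $j$, where $c_1$ is a large numerical constant. It clips the empirical means to $[0,1]$ to get a vector $\hat v$, and returns $Y_\ell=(\phi(\hat v)-2^{-\ell})_+$. We set $Y_0=0$.

> **Algorithm 1.** `Estimate`$(\mathcal F,\epsilon,\delta)$
> 1. Set $\Lambda=\lceil\log_2(8/\epsilon)\rceil$ and $m_\ell=\lceil2560\,\Lambda\,4^{-\ell}\epsilon^{-2}\rceil$.
> 2. For $\ell=1,\dots,\Lambda$, draw $m_\ell$ independent uniform tasks, and read each at levels $\ell$ and $\ell-1$.
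> 3. For each $\phi\in\mathcal F$, let $\hat U$ be the sum over $\ell$ of the averages of $Y_\ell^2-Y_{\ell-1}^2$. The same queries serve all $\phi$.
> 4. Repeat steps 2 and 3 independently $\lceil c_1\log(|\mathcal F|/\delta)\rceil$ times. For each $\phi$, output the median of the values $(\hat U_+)^{1/2}$.

**Lemma 4.1.** *Let $\mathcal F$ be a finite family of admissible functions. Algorithm 1 makes at most $c\,n\epsilon^{-2}\log^3(n/\epsilon)\log(|\mathcal F|/\delta)$ queries. With probability at least $1-\delta$, it estimates every $\|\phi\|_M$, $\phi\in\mathcal F$, within $\epsilon$.*

Order statistics are $1$-Lipschitz, so the lemma applies to the $n^2$ distances $\|M_i-S(u)\|$. Assigning experts to positions at minimum estimated squared cost gives a first ranking. This is analogous to footrule rank aggregation [7].

**Theorem 4.2.** *This procedure makes at most $c\,n\epsilon^{-2}\log^3(n/\epsilon)\log(n/\delta)$ non-adaptive queries and runs in polynomial time. With probability at least $1-\delta$, its output satisfies $\bar R(\hat\pi)\le\min_\pi\bar R(\pi)+2\epsilon$, and hence $R(\hat\pi)\le2R^*+2\epsilon$.*

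The factor $2$ comes from fixing the chain $S$ in advance. To remove it, we optimise the chain and the ranking together.

## 5 Ranking up to a factor $1+\gamma$

### 5.1 Local moves

Fix a ranking $\pi$. Write $x_u=M_{\pi(u)}$, called *row $u$*, and let $f$ be the fit of $\pi$. Suppose that we have nonnegative estimates $\widehat{\rm dist}(u,y)$ of the distances $\|x_u-x_y\|$, all within $\epsilon_0\in(0,1)$. Let $K$ be an integer. A *move* consists of:

- an interval $I$;
- a set $\mathcal Y\subset[n]$ of at most $K$ *landmarks*;
- a *resolution* $s\in\{\epsilon_0,2\epsilon_0,4\epsilon_0,\dots\}\cap(0,1]$;
- a rule that maps each type either to "stay" or to a landmark in $I$, where the *type* of $u\in I$ is
$$\Big(\operatorname{sign}(u-y),\ \min\{K,\lfloor\widehat{\rm dist}(u,y)/s\rfloor\}\Big)_{y\in\mathcal Y}.$$

The rule defines a map $\sigma:[n]\to[n]$, with $\sigma(u)=u$ if $u\notin I$ or if $u$ stays. The chain of the move minimises $\sum_u\|x_u-h(\sigma(u))\|^2$ among the chains $h$ that equal $f$ outside $I$.

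A *proposal* is a pair $(\sigma,h)$ of one of two kinds:

1. $h=f$, and $\sigma:[n]\to[n]$ is arbitrary;
2. $(\sigma,h)$ results from performing together a possibly empty family of moves with pairwise separated intervals.

Separation ensures that $h$ is a chain. The *value* of a proposal is $(\frac1n\sum_u\|x_u-h(\sigma(u))\|^2)^{1/2}$. Sorting the rows by $\sigma$, with ties broken arbitrarily, gives a ranking whose loss is at most this value.

**Theorem 5.1.** *For every $\gamma\in(0,1]$ there is an integer $K\le2^{c/\gamma^3}$ with the following property. If $R(\pi)\ge(1+\gamma)R^*$ and $\epsilon_0\le R(\pi)/K$, then some proposal has value at most $(1-\kappa)R(\pi)$, where*
$$\kappa=\frac1{K\log^2(2n)}.$$

### 5.2 The algorithm

Each term in the value of a proposal is the square of a *residual*. A residual is either a distance $\|x_u-f(v)\|$, or a distance $\|x_u-h(\sigma(u))\|$ for a single move. There are polynomially many residuals, and each has the form $\|\phi\|_M$ with $\phi$ admissible.

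> **Algorithm 2.** `Local-ranking`$(\gamma,\epsilon,\delta)$
> 1. Take $K,\kappa$ from Theorem 5.1. Set $\epsilon_0=\kappa\epsilon/8$, $T=\lceil2\kappa^{-1}\log(1/\epsilon)\rceil$ and $\delta_0=\delta/(T+1)$.
> 2. Run `Estimate` with parameters $(\epsilon_0,\delta_0)$ on all distances between experts. Let $\pi$ be any ranking.
> 3. Repeat $T$ times:
>    - run `Estimate` with $(\epsilon_0,\delta_0)$ and fresh queries on all residuals of $\pi$;
>    - find the proposal $(\sigma,h)$ of smallest estimated value;
>    - update $\pi$ by sorting the rows by $\sigma$.
> 4. Output $\pi$.

The best proposal of the first kind is found row by row. The best one of the second kind is found by the usual dynamic program for weighted interval scheduling.

**Theorem 5.2.** *Under Assumption 1, the output of Algorithm 2 satisfies (2). Its number of queries is at most*
$$C_\gamma\,\frac n{\epsilon^2}\,\log^{10}\Big(\frac n\epsilon\Big)\log\Big(\frac n{\epsilon\delta}\Big).$$
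*For fixed $\gamma$, its number of operations is polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*

When $M$ is given explicitly, the additive term can be removed.

**Corollary 5.3.** *Each of the following problems has a deterministic PTAS:*

1. *finding the monotone matrix nearest to a given rational matrix in Frobenius norm;*
2. *minimum feedback arc set in a bipartite tournament.*

### 5.3 Discussion

To prove Theorem 5.1, we split the passage from $\pi$ to an optimal ranking into exchanges whose gains nearly add up to the total gain. Two kinds of objects move: experts, and the points at which a fitted column crosses a given level. An expert interacts with such a point only if their two displacements interleave. After discarding a small share of these interactions, the rest fall into blocks of bounded complexity. Each block can then be imitated by one move.

Theorem 5.2 also covers contamination. Suppose that $M$ is within normalised Frobenius distance $\eta$ of a monotone matrix $M^0$. The loss $R(\pi)$ is $1$-Lipschitz in the matrix. By (3), the loss $\bar R(\hat\pi)$ computed for $M^0$ is thus at most $(4+2\gamma)\eta+2\epsilon$.

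The exponent of the running time grows like $K$, so Algorithm 2 is of theoretical interest only. Also, Corollary 5.3 does not by itself give batch minimax rates, because there the least-squares residual is dominated by noise.

## 6 Lower bounds

### 6.1 Number of queries

The budget of Theorem 5.2 is needed, up to logarithms, even when $R^*=0$.

**Theorem 6.1.** *Let $n\ge2$, $d\ge1$ and $\epsilon\le1/8$. Suppose that an algorithm makes at most $N$ queries. Suppose also that it achieves $R(\hat\pi)\le\epsilon$ with probability at least $0.9$ on every monotone matrix with standard Gaussian noise. Then $N\ge n/(150\epsilon^2)$.*

### 6.2 Running time

The factor $1+\gamma$ cannot be removed, even without noise.

**Theorem 6.2.** *Minimising $R$ is strongly NP-hard. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no algorithm running in time polynomial in $n$, $d$ and $1/\epsilon$ achieves $R(\hat\pi)\le R^*+\epsilon$ with probability $2/3$ on every matrix.*

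Since $R^*\le1$, this also excludes a running time polynomial in $1/\gamma$ in Theorem 5.2.

## 7 Conclusion

For an arbitrary performance matrix, the least-squares ranking can be approached within any fixed factor in polynomial time, using essentially the worst-case number of queries of the monotone model. Three questions remain. Can the exponent of the running time be made independent of $\gamma$? Do instance-dependent bounds such as those of [20] extend to general matrices? Does the same scheme exist for the strongly stochastically transitive model [21], where one permutation acts on both rows and columns?

## References

[1] N. Ailon. An active learning algorithm for ranking from pairwise preferences with an almost optimal query complexity. *JMLR*, 2012.

[2] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.

[3] R. Barlow, D. Bartholomew, J. Bremner, H. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

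[4] A. Carpentier, N. Verzelen. Statistical and computational challenges in ranking. arXiv:2512.21111.

[5] V. Cohen-Addad, P. Klein, C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. *FOCS*, 2016.

[6] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[7] C. Dwork, R. Kumar, M. Naor, D. Sivakumar. Rank aggregation methods for the Web. *WWW*, 2001.

[8] N. Flammarion, C. Mao, P. Rigollet. Optimal rates of statistical seriation. *Bernoulli*, 2019.

[9] Z. Friggstad, M. Rezapour, M. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. *FOCS*, 2016.

[10] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[11] M. Garey, D. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.*, 1976.

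[12] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[13] J. Guo, F. Hüffner, H. Moser. Feedback arc set in bipartite tournaments is NP-complete. *Inform. Process. Lett.*, 2007.

[14] R. Heckel, N. Shah, K. Ramchandran, M. Wainwright. Active ranking from pairwise comparisons and when parametric assumptions do not help. *Ann. Statist.*, 2019.

[15] C. Kenyon-Mathieu, W. Schudy. How to rank with few errors. *STOC*, 2007.

[16] M. Lanctot, K. Larson, I. Gemp, M. Kaisers. Active evaluation of general agents: problem definition and comparison of baseline algorithms. arXiv:2601.07651.

[17] E. Pilliat, A. Carpentier, N. Verzelen. Optimal rates for ranking a permuted isotonic matrix in polynomial time. arXiv:2310.01133.

[18] T. Robertson, F. Wright, R. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

[19] E. M. Saad, V. Thuot, N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189.

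[20] E. M. Saad, N. Verzelen, A. Carpentier. Active ranking of experts based on their performances in many tasks. arXiv:2306.02628.

[21] N. Shah, S. Balakrishnan, A. Guntuboyina, M. Wainwright. Stochastically transitive models for pairwise comparisons: statistical and computational issues. arXiv:1510.05610.

[22] A. van Zuylen. Linear programming based approximation algorithms for feedback set problems in bipartite tournaments. *Theoret. Comput. Sci.*, 2011.

## A Proofs for Section 4

**Proof of Lemma 4.1.** Since $2^{-\Lambda}>\epsilon/16$, we have $m_\ell\le c\Lambda4^{-\ell}\epsilon^{-2}$. One repetition thus makes at most $cn\Lambda^2\epsilon^{-2}\log(n/\epsilon)$ queries, which gives the stated budget.

Fix $\phi$ and one repetition. By a sub-Gaussian tail bound and a union bound, with probability at least $0.9$ every empirical mean at every level $\ell$ is within $2^{-\ell-1}$ of its expectation. On this event, each reading of a task $j$ satisfies
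$$Y_\ell\in[(z-2^{1-\ell})_+,\,z],\qquad z=\phi(M_{\cdot j}).$$
For the analysis, replace each $Y_\ell$ by its projection onto this interval. This changes nothing on the event. Then
$$0\le z^2-Y_\Lambda^2\le\epsilon z/2,\qquad|Y_\ell^2-Y_{\ell-1}^2|\le8\cdot2^{-\ell}z.$$

The expectation of $\hat U$ telescopes to $\mathbb EY_\Lambda^2$, which is within $\epsilon\|\phi\|_M/2$ of $\|\phi\|_M^2$. Its variance is at most
$$\sum_\ell\frac{64\cdot4^{-\ell}\|\phi\|_M^2}{m_\ell}\le\frac{\epsilon^2\|\phi\|_M^2}{40}.$$
By Chebyshev's inequality, $|\hat U-\|\phi\|_M^2|\le\epsilon\|\phi\|_M$ with probability at least $0.9$. This implies $|(\hat U_+)^{1/2}-\|\phi\|_M|\le\epsilon$.

Each repetition therefore succeeds with probability at least $0.8$. Hoeffding's inequality for the median and a union bound over $\mathcal F$ conclude. ∎

**Proof of Theorem 4.2.** On the event of Lemma 4.1, the triangle inequality in $\mathbb R^n$ shows that the plug-in estimate of $\bar R(\pi)$ is within $\epsilon$ of $\bar R(\pi)$ for all $\pi$ at once. An optimal assignment minimises this estimate, which gives the first bound. The second follows from (3). ∎

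## B Proof of Theorem 5.1

**Additional notation.** Let $V=nR(\pi)^2>0$ and $V^*=n(R^*)^2\le V$. Choose a chain $g$ and a permutation $q$ with
$$V^*=\sum_u\|x_u-g(q(u))\|^2.$$
We call the positions $u$ and $q(u)$ the *ends* of row $u$. Put
$$\Delta_u=\|f(u)-g(u)\|,\qquad\rho(u,v)^2=\|f(u)-f(v)\|^2+\|g(u)-g(v)\|^2.$$
The pseudometric $\rho$ inherits the superadditivity (4), so its balls are intervals.

Let $\omega_u\in\mathbb R^d$ be the coordinatewise range (maximum minus minimum) of the five vectors $g(u)$, $f(u)$, $x_u$, $g(q(u))$, $f(q(u))$. Then
$$\max(\Delta_u,\Delta_{q(u)})\le\|\omega_u\|,\qquad\rho(u,q(u))\le\sqrt2\,\|\omega_u\|. \tag{5}$$
We also have
$$\sum_u\Delta_u^2\le\sum_u\|f(u)-g(q(u))\|^2\le4V,\qquad\sum_u\|\omega_u\|^2\le36V. \tag{6}$$
The first bound uses the rearrangement and triangle inequalities. For the second, bound $\omega_u$ by the sum of the absolute differences between consecutive vectors in the list above. These contribute at most $(2+1+1+2)\sqrt V$ to $(\sum_u\|\omega_u\|^2)^{1/2}$.

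A *threshold* is a pair $\theta=(j,t)\in[d]\times[0,1)$. Define
$$\psi_\theta(u)=\mathbf 1\{g_j(u)>t\}-\mathbf 1\{f_j(u)>t\},\qquad J_\theta=\{u:\psi_\theta(u)\ne0\}.$$
Both indicators are those of initial segments. Hence $J_\theta$ is an interval, possibly empty, on which $\psi_\theta$ is constant.

For a set $\Theta$ of thresholds, let $|\Theta|_j$ be the Lebesgue measure of $\{t:(j,t)\in\Theta\}$, and let $\|\Theta\|$ be the norm of the vector $(|\Theta|_j)_j$. The set $\mathcal T_v=\{\theta:v\in J_\theta\}$ satisfies
$$|\mathcal T_v|_j=|f_j(v)-g_j(v)|,\qquad\|\mathcal T_v\|=\Delta_v. \tag{7}$$

The proof has four parts.

- Part 1 bounds the error made when the passage from $f$ to $g$ is split according to labels.
- Part 2 builds labels for which this error is small.
- Part 3 imitates each resulting exchange by a move.
- Part 4 gathers the estimates.

### Part 1: an exchange inequality

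Give each row $u$ a label $b(u)$ from a finite set. Give each threshold a label $b(\theta)$ from the same set, depending only on $J_\theta$. For a label $b$, define
$$h_{b,j}(u)=\int_0^1\Big[\mathbf 1\{f_j(u)>t\}+\mathbf 1\{b(j,t)=b\}\,\psi_{(j,t)}(u)\Big]dt.$$
Let $\sigma_b(u)=q(u)$ if $b(u)=b$, and $\sigma_b(u)=u$ otherwise. Put
$$V_b=\sum_u\|x_u-h_b(\sigma_b(u))\|^2.$$

For fixed $(j,t)$, the integrand is either $\mathbf 1\{f_j(\cdot)>t\}$ or $\mathbf 1\{g_j(\cdot)>t\}$. It follows that:

- $h_b$ is a chain;
- $h_b(u)$ lies coordinatewise between $f(u)$ and $g(u)$;
- $\|h_b(u)-h_b(v)\|\le\sqrt2\,\rho(u,v)$.

Let $\mathcal E_u$ be the set of thresholds $\theta$ such that $b(\theta)\ne b(u)$ and $\psi_\theta(u)\ne\psi_\theta(q(u))$. The last condition says that $J_\theta$ contains one end of row $u$ but not the other.

**Lemma B.1.** $\displaystyle\sum_b(V-V_b)\ge V-V^*-12\sqrt V\Big(\sum_u\|\mathcal E_u\|^2\Big)^{1/2}.$

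*Proof.* If $A\subset[0,1)$ has measure $a$, then $\int_At\,dt\ge a^2/2$. Hence
$$(x-a)^2\le x^2+2\int_A(t-x)\,dt,$$
with equality for $A=[0,a)$.

Fix $u$ and $j$, and put $v=q(u)$. Apply the inequality to $h_{b,j}(\sigma_b(u))$ and the equality to $f_j(u)$, then sum over $b$. This gives
$$\sum_b\Big[(x_{uj}-h_{b,j}(\sigma_b(u)))^2-(x_{uj}-f_j(u))^2\Big]\le2\int_0^1(t-x_{uj})\,\chi(t)\,dt,$$
where, for $\theta=(j,t)$,
$$\chi(t)=\mathbf 1\{f_j(v)>t\}-\mathbf 1\{f_j(u)>t\}+\psi_\theta(\sigma_{b(\theta)}(u)).$$

If $\theta\notin\mathcal E_u$, the last term equals $\psi_\theta(v)$, so $\chi(t)=\mathbf 1\{g_j(v)>t\}-\mathbf 1\{f_j(u)>t\}$. If $\theta\in\mathcal E_u$, then $\chi(t)$ differs from this by $1$ in absolute value. In that case $t$ lies between $f_j$ and $g_j$ at $u$ or at $v$, so $|t-x_{uj}|\le\omega_{uj}$. The right-hand side is therefore at most
$$(x_{uj}-g_j(v))^2-(x_{uj}-f_j(u))^2+2\omega_{uj}|\mathcal E_u|_j.$$
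Average over $j$, sum over $u$, and apply the Cauchy–Schwarz inequality with (6). ∎

### Part 2: construction of the labels

Fix an integer $L\ge2$ and put $\tau=R(\pi)/L$.

**Cells.** For each $r\in\{2^k:k\in\mathbb Z\}$, scan from left to right the positions $u$ with $\Delta_u\ge\tau$ and $r\le\Delta_u<2r$. Group them into *cells*, opening a new cell whenever the $\rho$-distance to the first position of the current cell exceeds $r$.

A cell $Q$ has a *scale* $r_Q=r$, a *size* $w_Q=|Q|$ and a first position $p_Q$. Its *hull* $H_Q$ is the smallest interval containing it. The hull has $\rho$-diameter at most $r_Q$, and hulls of cells of the same scale are disjoint. By (6),
$$\sum_Qw_Qr_Q^2\le4V. \tag{8}$$

We use two packing bounds.

- **(P1)** An interval of $\rho$-diameter at most $D$ meets the hulls of at most $2+D^2/r^2$ cells of scale $r$. Indeed, all but one of these cells have their first position in the interval. These positions are more than $r$ apart, so (4) applies.
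- **(P2)** An interval of at most $m$ positions meets the hulls of at most $2+m/w$ cells of a given scale and of size at least $w$. Indeed, all but two of these cells lie inside it.

Associate three intervals with $Q$:

- the *ball* $B_Q=\{u:\rho(u,p_Q)\le2Lr_Q\}$, which contains $H_Q$;
- the *window* $W_Q$, made of $H_Q$ and a *flank* of $L^5w_Q$ positions on each side, truncated at the ends of $[n]$;
- the *zone* $Z_Q=B_Q\cup W_Q$.

**Attachment.** A row $u$ is *attached* to $Q$ if one of its ends lies in $Q$ and $\|\omega_u\|\le Lr_Q$. By (5), both of its ends then lie in $B_Q$.

A threshold $\theta$ is *near* $Q$ if
$$J_\theta\cap Q\ne\emptyset,\qquad B_Q\not\subset J_\theta,\qquad\min_{v\in J_\theta}\Delta_v\ge r_Q/L.$$
It is *attached* to $Q$ if moreover $J_\theta\subset W_Q$. Let $\Theta_Q$ be the set of thresholds that are near $Q$ but not attached to it.

**Lemma B.2.** $\sum_Qw_Q\|\Theta_Q\|^2\le cV/L^2$.

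*Proof.* We first show that a threshold $\theta$ is near at most $cL^3$ cells. Let $\mu=\min_{v\in J_\theta}\Delta_v$. Any such cell has $\mu/2<r_Q\le L\mu$, which leaves at most $2+\log_2L$ scales. The interval $B_Q$ meets both $J_\theta$ and its complement, so it contains an endpoint of $J_\theta$. Thus $p_Q$ is within $2Lr_Q$ of one of two positions. By (P1), this leaves at most $cL^2$ cells of each scale.

Write $\Theta_Q=\Theta_Q^-\cup\Theta_Q^+$, according to whether $J_\theta$ leaves $W_Q$ on the left or on the right. If $\Theta_Q^+\ne\emptyset$, the right flank $F_Q$ has exactly $L^5w_Q$ positions, and $\Theta_Q^+\subset\mathcal T_v$ for every $v\in F_Q$. For fixed $v$ and $j$, the first paragraph then gives
$$\sum_{Q:\,v\in F_Q}|\Theta_Q^+|_j^2\le|\mathcal T_v|_j\sum_{Q:\,v\in F_Q}|\Theta_Q^+|_j\le cL^3|\mathcal T_v|_j^2.$$
Average over $j$ and sum over $v$. By (6) and (7), we get $L^5\sum_Qw_Q\|\Theta_Q^+\|^2\le cL^3V$. The same holds for $\Theta_Q^-$. ∎

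Two cells are *linked* if some row or threshold is attached to both. For linked cells $Q$ and $Q'$,
$$Z_Q\cap Q'\ne\emptyset\qquad\text{and}\qquad r_{Q'}\le2Lr_Q, \tag{9}$$
and symmetrically. Indeed, a common row has both ends in $B_Q$, and $r_{Q'}\le\|\omega_u\|\le Lr_Q$. A common threshold has $J_\theta\subset W_Q$, and any $v\in J_\theta\cap Q$ gives $r_{Q'}/L\le\Delta_v<2r_Q$.

For a set $b$ of cells, let $I_b$ be the smallest interval containing their zones.

**Lemma B.3.** *The cells can be partitioned into blocks, and some cells declared bad, so that:*

*(a) each block has at most $k\le2^{cL^3}$ cells, and their scales differ by a factor at most $2^{L^3}$;*

*(b) the blocks fall into at most $c\log^2(nL)$ families, and within each family the intervals $I_b$ are pairwise separated;*

*(c) two linked cells that are not bad lie in the same block;*

*(d) $\sum_{Q\text{ bad}}w_Qr_Q^2\le cV/L^2$.*

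*Proof.* **Dominated cells.** Call $Q$ *dominated* if it is linked to a cell $Q'$ with $w_{Q'}>L^9w_Q$. Fix $Q'$, a scale $r$ and a power of two $w$. We count the cells $Q$ linked to $Q'$ that have scale $r$ and size in $[w,2w)$.

If $B_Q$ meets $H_{Q'}$, then $\rho(p_Q,p_{Q'})\le4Lr$ by (9). By (P1), there are at most $cL^2$ such cells. Otherwise $W_Q$ meets $H_{Q'}$ while $H_Q$ does not. Then $H_Q$ meets one of the two intervals of $2L^5w$ positions adjacent to $H_{Q'}$. By (P2), there are at most $cL^5$ such cells.

Now sum over dyadic $r\le2Lr_{Q'}$ and $w\le w_{Q'}/L^9$, and then over $Q'$. This gives
$$\sum_{Q\text{ dominated}}w_Qr_Q^2\le c\,L^5\cdot L^2\cdot L^{-9}\sum_{Q'}w_{Q'}r_{Q'}^2\le cV/L^2.$$

**Classes.** Tile the plane by half-open squares of side $L^3$, with a uniformly random shift. Put two cells in the same *class* if their points $(\log_2r_Q,\log_2w_Q)$ lie in the same square. Scales lie in $(\tau/2,2\sqrt V]$ and sizes lie in $[1,n]$, so there are at most $c\log^2(nL)$ classes. List the cells of each class by increasing $p_Q$.

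Apply (P1) to $B_Q$ and (P2) to the two flanks, for each of the $L^3$ scales of the class of $Q$. This shows that $Z_Q$ contains at most
$$P=L^3\big(6+16L^24^{L^3}+2L^52^{L^3}\big)$$
first positions of cells of that class. Consequently, two cells of one class whose zones are not separated are fewer than $2P$ places apart in the list.

**Blocks.** Cut each list into runs of $k=L^2P$ consecutive cells, with an independent uniformly random shift. The first and last runs may be shorter. These runs are the blocks, and (a) holds. Cells in non-consecutive runs of a list have separated zones, which lie in the order of the list. So the even-numbered runs of a class form one family and the odd-numbered runs another. This proves (b).

**Bad cells.** Declare $Q$ bad if it is dominated, or if it is linked to a non-dominated cell of another block. Then (c) holds.

Let $Q$ be non-dominated. Every non-dominated cell linked to $Q$ has scale and size within a factor $L^9$ of those of $Q$. All these cells lie in the class of $Q$, except with probability at most $36\log_2(L)/L^3$. In that case, (9) puts them within $2P$ places of $Q$ in the list. They then lie in its block, except with probability at most $4P/k$.

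Thus $Q$ is bad with probability at most $c/L^2$. By (8), some choice of the shifts satisfies (d). ∎

**Labels.** A row or threshold attached to a cell that is not bad is labelled by the block of that cell. This is well defined by (c). All other rows get a special label $\mathsf{row}$, and all other thresholds get a special label $\mathsf{task}$.

**Lemma B.4.** *For these labels, $\sum_u\|\mathcal E_u\|^2\le cV/L^2$.*

*Proof.* We have $\mathcal E_u\subset\mathcal T_u\cup\mathcal T_{q(u)}$. It thus suffices to sum $\|\mathcal E_u\cap\mathcal T_v\|^2$ over the pairs $(u,v)$ in which $v$ is an end of row $u$. Each position $v$ occurs in at most two pairs, and each term is at most $\Delta_v^2$. There are four cases.

1. $\Delta_v<\tau$. These pairs contribute at most $2n\tau^2=2V/L^2$.
2. $v$ lies in a bad cell. These pairs contribute at most $cV/L^2$, by Lemma B.3(d).
3. $v$ lies in a cell $Q$ with $\|\omega_u\|>Lr_Q$. Then $\Delta_v<2\|\omega_u\|/L$, and these pairs contribute at most $cV/L^2$ by (6).
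4. $v$ lies in a cell $Q$ that is not bad, and row $u$ is attached to $Q$.

In the last case, take $\theta\in\mathcal E_u\cap\mathcal T_v$. The interval $J_\theta$ meets $Q$. It misses the other end of row $u$, so it does not contain $B_Q$. Also $\theta$ is not attached to $Q$, since its label differs from that of $u$.

Hence either $\theta\in\Theta_Q$, or $J_\theta$ contains a position $v'$ with $\Delta_{v'}<r_Q/L$. In the second situation, $J_\theta$ contains the nearest such position to the left of $v$, or the nearest one to its right. By (7),
$$\|\mathcal E_u\cap\mathcal T_v\|\le\|\Theta_Q\|+2r_Q/L.$$
Lemma B.2 and (8) bound the contribution of these pairs by $cV/L^2$. ∎

### Part 3: imitating an exchange by a move

**Lemma B.5.** *Let $\alpha\in(0,1/4)$ and $D\in(0,1]$, with $\epsilon_0\le\alpha^2D$. Let $h$ be a chain, and let $B_1,\dots,B_k$ be subintervals of $I$ on each of which $h$ has diameter at most $D$. Let $G=G_1\cup\dots\cup G_k$ be a set of rows such that every $u\in G_i$ has both ends in $B_i$ and satisfies $\|x_u-h(u)\|\le D$. Put*
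$$\Gamma_u(v)=\|x_u-h(u)\|^2-\|x_u-h(v)\|^2.$$
*If $K\ge ck\alpha^{-6}$, then some move on $I$ has a map $\sigma$ with*
$$\sum_{u\in I}\Gamma_u(\sigma(u))\ge\sum_{u\in G}\Gamma_u(q(u))-c\alpha D^2|G|.$$

*Proof.* Discard the empty sets $G_i$. Take the resolution $s\in(\alpha^2D/2,\alpha^2D]$, and note that $s\ge\epsilon_0$.

**Landmarks.** By (4), a greedy scan cuts $B_i$ into at most $1+\alpha^{-2}$ intervals on which $h$ has diameter at most $\alpha D$. Call them *pieces*, and make both endpoints of each piece landmarks.

Fix $u_i\in G_i$ and make it a landmark too. Let $X_i=\{y:\|x_y-x_{u_i}\|\le4D\}$. Every row of $G_i$ is within $3D$ of $x_{u_i}$.

For each pair $a,a'$ of first positions of pieces of $B_i$, run the following energy-decrement procedure, as in [10]. Start from $z=h(a)-h(a')$. While some $y,y'\in X_i$ satisfy $\langle z,x_y-x_{y'}\rangle>64\alpha D^2$, subtract $\alpha(x_y-x_{y'})$ from $z$, and make $y$ and $y'$ landmarks.

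Since $\|x_y-x_{y'}\|\le8D$, each step decreases $\|z\|^2$ by at least $64\alpha^2D^2$. There are thus at most $\alpha^{-2}$ steps. In total we have chosen at most $ck\alpha^{-6}$ landmarks.

**Rows of one type behave alike.** Let $u\in G_i$, and let $u'$ have the same type. The signs show that $u$ and $u'$ lie in the same piece of $B_i$.

For a landmark $y\in X_i$, we have $\widehat{\rm dist}(u,y)/s\le16\alpha^{-2}<K$, so the truncation at $K$ is inactive. Therefore
$$\big|\,\|x_u-x_y\|-\|x_{u'}-x_y\|\,\big|\le s+2\epsilon_0\le3\alpha^2D.$$
Taking $y=u_i$ shows that $u'\in X_i$. The squared distances from $x_u$ and $x_{u'}$ to any landmark of $X_i$ then differ by at most $48\alpha^2D^2$. By polarisation,
$$|\langle x_y-x_{y'},x_u-x_{u'}\rangle|\le48\alpha^2D^2$$
for all landmarks $y,y'\in X_i$. Sum over the steps of the procedure and use its stopping condition to get
$$|\langle h(a)-h(a'),\,x_u-x_{u'}\rangle|\le48\alpha D^2+64\alpha D^2. \tag{10}$$

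Let $a'$ and $a$ be the first positions of the pieces of $B_i$ containing $u$ and $q(u)$, respectively. All the vectors involved below lie within $4D$ of $x_{u_i}$. Replacing $h(u)$ and $h(u')$ by $h(a')$, and $h(q(u))$ by $h(a)$, thus changes each squared distance by at most $c\alpha D^2$. After this replacement, $\Gamma_u(q(u))-\Gamma_{u'}(a)$ equals twice the inner product in (10). Hence
$$\Gamma_{u'}(a)\ge\Gamma_u(q(u))-c\alpha D^2. \tag{11}$$

**The rule.** Types containing no row of $G$ stay. In any other type, take the row $u\in G$ that maximises $\Gamma_u(q(u))$. If the right-hand side of (11) is positive, send the type to the corresponding landmark $a$. Otherwise let it stay.

Every row $u'$ of that type then has $\Gamma_{u'}(\sigma(u'))\ge(\Gamma_u(q(u))-c\alpha D^2)_+$. Summing over rows proves the lemma. ∎

### Part 4: conclusion

Lemmas B.1 and B.4 give
$$\sum_b(V-V_b)\ge V-V^*-cV/L. \tag{12}$$
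We examine each label.

For the label $\mathsf{task}$, no row moves. Since $f$ is the fit of $\pi$, we have $V-V_{\mathsf{task}}\le0$.

For the label $\mathsf{row}$, no threshold moves. So $(\sigma_{\mathsf{row}},f)$ is a proposal of the first kind, and it decreases the sum of squares by $V-V_{\mathsf{row}}$.

Now let $b$ be a block. Its thresholds have $J_\theta\subset I_b$, so $h_b=f$ outside $I_b$. Apply Lemma B.5 on $I_b$ to the chain $h_b$, the balls $B_Q$ for $Q\in b$, and the set $G_b$ of rows labelled $b$. Take
$$D_b=\min\{1,\,6L\max_{Q\in b}r_Q\},\qquad\alpha=L^{-3}4^{-L^3}.$$
The hypotheses hold for the following reasons:

- $h_b$ has diameter at most $4\sqrt2Lr_Q$ on $B_Q$;
- a row attached to $Q$ has both ends in $B_Q$, and $\|x_u-h_b(u)\|\le\|\omega_u\|\le Lr_Q$;
- all distances are at most $1$;
- $D_b\ge\tau$, so $\epsilon_0\le\alpha^2D_b$ as soon as $K\ge L\alpha^{-2}$.

The chain of the resulting move is at least as good as $h_b$. This move therefore decreases the sum of squares by at least $V-V_b-c\alpha D_b^2|G_b|$. Since $|G_b|\le2\sum_{Q\in b}w_Q$, Lemma B.3(a) and (8) give
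$$\sum_b\alpha D_b^2|G_b|\le c\,\alpha L^24^{L^3}V=cV/L.$$

By Lemma B.3(b), the moves of one family form a proposal, and their decreases add up. Together with (12), we obtain $N\le c\log^2(nL)$ proposals whose decreases sum to at least $V-V^*-cV/L$.

The hypothesis $R(\pi)\ge(1+\gamma)R^*$ gives $V-V^*\ge\gamma V/2$. Take $L=\lceil c'/\gamma\rceil$ with $c'$ a large numerical constant. Then some proposal decreases the sum of squares by at least $\gamma V/(4N)$, so its value is at most $(1-\gamma/(8N))R(\pi)$. All the requirements on $K$, including $K\log^2(2n)\ge8N/\gamma$, are met by some $K\le2^{c/\gamma^3}$. ∎

## C Proofs of Theorem 5.2 and Corollary 5.3

**Proof of Theorem 5.2.** By Lemma E.1, each $f_j(v)$ is a $1$-Lipschitz function of column $j$ for the sup norm. The same holds for the fitted value $h_j(\sigma(u))$ of a move. It is a weighted isotonic regression of the means of the groups $\sigma^{-1}(v)$, $v\in I$, clipped between the values of $f_j$ just outside $I$ (with $1$ and $0$ at the ends of $[n]$).

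Every residual thus has the form $\|\phi\|_M$, with $\phi$ admissible and computable in polynomial time. The function $\phi$ is determined by earlier queries. By Lemma 4.1, with probability at least $1-\delta$, all estimates made by the algorithm are within $\epsilon_0$. We work on this event.

By the triangle inequality in $\mathbb R^n$, the value of every proposal is estimated within $\epsilon_0$. The updated ranking $\pi'$ therefore has loss at most the smallest value plus $2\epsilon_0$. Put $R_0=\max\{(1+\gamma)R^*,\epsilon/2\}$.

- If $R(\pi)\ge R_0$, Theorem 5.1 applies. It gives $R(\pi')\le(1-\kappa)R(\pi)+\kappa\epsilon/4\le(1-\kappa/2)R(\pi)$.
- If $R(\pi)<R_0$, the empty family of moves gives $R(\pi')\le R_0+\epsilon/2$.

The initial loss is at most $1$. By induction, the final loss is at most
$$\max\{(1-\kappa/2)^T,\ R_0+\epsilon/2\}\le(1+\gamma)R^*+\epsilon.$$

Each round involves at most $C_\gamma n^{K+3}\log(1/\epsilon_0)$ residuals, which gives the running time. By Lemma 4.1, the number of queries is at most
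$$C_\gamma\,T\,n\,\epsilon_0^{-2}\log^3(n/\epsilon)\log\big(n/(\epsilon\delta)\big).$$
It remains to use $T\le C_\gamma\log^3(n/\epsilon)$ and $\epsilon_0^{-2}\le C_\gamma\epsilon^{-2}\log^4(2n)$. ∎

**Proof of Corollary 5.3.** Run Algorithm 2, computing all distances directly to precision $\epsilon_0$. For fixed $\gamma$, the running time is polynomial in the input length and $\log(1/\epsilon)$.

For the first problem, rescale the entries into $[0,1]$ and let $m$ be a common denominator. A ranking with nonzero loss has an inversion of size at least $1/m$ in some column, so its loss is at least $1/(m\sqrt{2nd})$. With $\epsilon=\gamma/(2m\sqrt{nd})$, the output thus has loss at most $(1+2\gamma)R^*$, including when $R^*=0$. Its fit is the required matrix.

For the second problem, let $M_{ij}=1$ if the arc goes from $i$ to $j$, and $M_{ij}=0$ otherwise. A linear order of all the vertices amounts to a ranking of the rows together with a $\{0,1\}$-valued chain. The backward arcs are the entries where $M$ and this chain disagree. So, if chains are restricted to be $\{0,1\}$-valued, the minimum feedback arc set has size $nd(R^*)^2$.

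The proof of Theorem 5.1 is unchanged under this restriction. Indeed, when $f$ and $g$ are binary, $J_{(j,t)}$ does not depend on $t$. Labels depend only on $J_\theta$, so every $h_b$ is binary. Restricted fits are computed by trying each cut position in each column. With $\epsilon=\gamma/(2\sqrt{nd})$, we obtain the ratio $(1+2\gamma)^2$. ∎

## D Proofs of the lower bounds

**Proof of Theorem 6.1.** We use Assouad's method. Let $m=\lfloor n/2\rfloor\ge n/3$ and $a=4\epsilon$. For $\xi\in\{-1,1\}^m$, give experts $2k-1$ and $2k$ the constant rows $1/2+\xi_ka$ and $1/2-\xi_ka$. If $n$ is odd, the last row is zero. All these matrices are monotone.

Each pair ranked in the wrong order contributes at least $2a^2$ to $nR(\hat\pi)^2$. So $R(\hat\pi)\le\epsilon$ allows at most $n/32\le m/10$ wrong pairs. The expected proportion of wrong pairs is thus at most $0.2$.

Let $N_k$ count the queries to pair $k$. By the chain rule for adaptive sampling (see [6]), flipping $\xi_k$ changes the law of the observations by a Kullback–Leibler divergence of $2a^2\mathbb E_\xi N_k$. Average over $k$ and over uniform $\xi$, and apply the inequalities of Pinsker and Jensen. The expected proportion of wrong pairs is then at least
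$$\tfrac12\big(1-\sqrt{a^2N/m}\big).$$
Hence $a^2N/m\ge0.36$, which gives the result. ∎

**Proof of Theorem 6.2.** We reduce from minimum linear arrangement, which is NP-hard [11]. Given a simple graph with $m$ vertices and edge set $E$, this problem asks for a bijection $a\mapsto k_a$ from the vertices to $[m]$ that minimises
$$\mathrm{LA}(k)=\sum_{\{a,b\}\in E}|k_a-k_b|.$$

The experts are the vertices together with $N=4m^4$ dummies. The columns are:

- the indicator of each edge;
- $2(m-\deg a)$ copies of the indicator of each vertex $a$;
- $8m^2$ copies of the indicator of the set of dummies.

We work with the sum of squares $ndR^2$. A ranking that does not put all dummies first pays at least $1/2$ on each column of the last kind, hence at least $4m^2$. A ranking that puts them first pays at most $3m^2$.

Consider a ranking of the second sort, with vertex $a$ at position $N+k_a$. Take a column with $s\in\{1,2\}$ ones, the last of them at position $N+k$. Since $N\ge m$, its fit equals $s/(N+k)$ up to that position and $0$ afterwards. Its squared residual is
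$$s-\frac{s^2}{N+k}=s-\frac{s^2}N+\frac{s^2k}{N^2}-\frac{s^2k^2}{N^2(N+k)}.$$
Moreover,
$$\sum_{\{a,b\}\in E}4\max(k_a,k_b)+\sum_a2(m-\deg a)k_a=2\,\mathrm{LA}(k)+m^2(m+1).$$
The sum of squares is therefore $A+2\,\mathrm{LA}(k)/N^2-\zeta$, where $A$ does not depend on $k$ and $0\le\zeta\le4m^4/N^3=N^{-2}$.

Any ranking whose sum of squares exceeds the minimum by less than $N^{-2}$ thus gives an optimal arrangement. Since $R\le1$, this holds whenever $R(\hat\pi)\le R^*+1/(3ndN^2)$. The matrix is binary and all parameters are polynomial in $m$, so both claims follow. ∎

## E Technical results

The following facts about isotonic regression are classical [3, 18].

**Lemma E.1.** *Let $y_1,\dots,y_m$ be real numbers with positive weights $w_1,\dots,w_m$. The nonincreasing sequence minimising $\sum_uw_u(y_u-h_u)^2$ is*
$$h_u=\min_{a\le u}\ \max_{b\ge u}\ \frac{\sum_{v=a}^bw_vy_v}{\sum_{v=a}^bw_v}.$$
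*If the sequence is further required to take its values in a fixed closed interval, the minimiser is obtained by clipping $h$ to that interval. In particular, it is $1$-Lipschitz for the sup norm, jointly in $y$ and the endpoints of the interval.*
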